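# The Error Threshold of Canonical Genetic Algorithms with Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the largest mutation probability at which the canonical genetic algorithm (CGA) can find and hold optimal solutions when the objective function is chosen in its favour. The optimal strings are required to lie within Hamming distance $\theta l$ of a target of length $l$, with fixed $\theta\in(0,1/2)$. The initial population is random, and the ratio of the largest to the smallest fitness is polynomial in $l$. For mutation probability $\kappa/\log_2 l$ there is a sharp threshold at $\kappa^*=\frac12\ln\frac1{1-2\theta}$. Above it, exponentially many evaluations are needed for every such function, every population size and every two-parent crossover whose mask is independent of the parents. For $0<\kappa<\kappa^*$, a static objective function is constructed on which one-point crossover and a sufficiently large polynomial population succeed with high probability. Almost all individuals become globally optimal within $(1+\varepsilon)\log_2 l$ generations, and this persists for exponentially many generations. The admissible string length is therefore exponential in the inverse mutation probability. Up to logarithms, it is at most linear without crossover and at most quadratic with uniform crossover.

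**Keywords:** canonical genetic algorithm, error threshold, one-point crossover, time complexity, building blocks, schema theorem

## 1 Introduction

Consider the canonical genetic algorithm [1] applied to the static problem

$$\max\{f(x)\mid x\in\mathbb B^l\},\qquad f>0,\quad \mathbb B=\{0,1\}.$$

Rudolph [2] proved that the CGA finds and loses the optimum infinitely often, whatever the objective function and the crossover operator. He named time complexity as the more practical question. His theorem holds for every mutation probability $p\in(0,1)$, so it does not separate two very different situations. In one, the optimum is found quickly and kept for a very long time. In the other, mutation overwhelms selection and the optimum is practically never seen. The boundary between them is called the *error threshold*. In the generality of [2], the question is how high this threshold can lie over all objective functions and crossover operators.

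Without crossover the answer goes back to Eigen [3]. If selection favours an individual by a factor of at most $\alpha$, then $p$ cannot much exceed $(\ln\alpha)/l$. Rigorous runtime versions are given in [4] and [5], and a related criterion for the CGA in [6]. On sharply peaked landscapes crossover has been found to lower the threshold [7, 8, 9]. Under truncation selection it can raise it [10], and MacKay's approximate analysis of uniform crossover [11, Ch. 19] gives a tolerable rate of order $l^{-1/2}$. Watkins [12] treats the question as one of channel capacity in particular breeding models. The threshold over all objective functions and crossover operators appears not to have been determined.

It is shown here that, for polynomially bounded fitness ratios, this threshold is of order $1/\log l$, and its constant is identified. Theorem 1 gives the upper limit for all two-parent crossovers whose mask is independent of the parents. Theorem 2, the main result, attains this limit from a random initial population with Holland's one-point crossover. It uses proportional selection and random mating, without elitism or any diversity mechanism. The objective function is built for the purpose, and the polynomials involved have large degree. The result thus describes what the CGA is capable of, rather than its typical behaviour.

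The construction joins blocks along a binary tree. This idea is familiar from royal road and hierarchical functions [13, 14] and from gene pyramiding [15], where a breeder chooses the crosses. Large speedups by crossover on constructed functions are known for elitist algorithms [16]. Kanade [17] obtained polylogarithmic numbers of generations in Valiant's model of evolvability, where the variation operators may be designed too. The upper limit uses ancestral trees, as do [4] without crossover and [18] without selection. The new difficulty is to make one static objective function enforce an entire breeding plan, at all levels at once, while every offspring suffers of the order of $l/\log l$ mutations.

Section 2 fixes the algorithm and Section 3 provides two tools. Section 4 contains the main results, and Section 5 relates them to the schema theorem.

## 2 The Algorithm

A population is an $n$-tuple of strings. The initialization is called *random* if the members of the initial population $Y_0$ are independent and uniform on $\mathbb B^l$. For $t=0,1,\dots$ two steps are performed.

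1. *Selection.* The population $X_t$ consists of $n$ independent draws from $Y_t$, with probabilities proportional to $f$.
2. *Crossover and mutation.* The $n$ members of $Y_{t+1}$ are generated independently. For each, parents $x,y$ are drawn uniformly and independently from $X_t$, and a set of positions, the *mask*, is drawn. The offspring copies $x$ on the mask and $y$ elsewhere. Then each of its bits is flipped independently with probability $p\in(0,1/2]$.

The operator is a *mask crossover* if the mask has a fixed distribution, independent of everything else. In *one-point crossover* the mask is $\{1,\dots,c\}$. With probability $p_c$ the cut $c$ is uniform on $\{1,\dots,l-1\}$, and otherwise $c=l$. In *uniform crossover* the mask is a uniformly random set with probability $p_c$, and the full set otherwise.

As in [2], $Z_t$ is the best fitness in $X_t$ and $f^*=\max f$. Put

$$\rho=\frac{\max f}{\min f},\qquad \alpha=\min\{n,\rho\}.$$

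A selection draw picks any given index with probability at most $\alpha/n$.

For a distribution $\nu$ write $\nu(\varphi)$ for the mean of a function $\varphi$, and put $\nu^f(\varphi)=\nu(f\varphi)/\nu(f)$. Let $\mu_t$ be the empirical distribution of $X_t$. Given the past, the members of $Y_{t+1}$ are independent with a common law $\nu_{t+1}$, the *offspring law* of $\mu_t$. The *infinite population model* [19] is the deterministic recursion obtained by setting $\mu_t=\nu_t^f$.

The binary entropy function is denoted by $h$. For $\theta<1/2$, a Hamming ball of radius $\theta l$ has at most $2^{h(\theta)l}$ elements. Limits refer to $l\to\infty$ unless stated otherwise, and

$$\kappa^*(\theta)=\tfrac12\ln\frac1{1-2\theta}.$$

## 3 Sampling and Pedigrees

Hoeffding's inequality [20] will be used in the following form. The average of $m$ independent variables with values in $[-1,1]$ exceeds its mean by $a$ or more with probability at most $e^{-ma^2/2}$.

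**Lemma 1**
Let $\Phi$ be a finite set of functions $\mathbb B^l\to[-1,1]$ that contains the constant $1$. Let $Y$ consist of $n$ independent samples from $\nu$, and let $\mu$ be the empirical distribution after selection from $Y$. For every $a>0$, with probability at least $1-4|\Phi|e^{-na^2/2}$,

$$|\mu(\varphi)-\nu^f(\varphi)|\le3\rho a\quad\text{for all }\varphi\in\Phi .$$

**Proof:**
Let $\hat\nu$ be the empirical distribution of $Y$. By Hoeffding's inequality, with the stated probability, all $\varphi\in\Phi$ satisfy $|\hat\nu(f\varphi)-\nu(f\varphi)|\le af^*$ and $|\mu(\varphi)-\hat\nu^f(\varphi)|\le a$. The first inequality, used for $\varphi$ and for $1$, gives $|\hat\nu^f(\varphi)-\nu^f(\varphi)|\le2af^*/\hat\nu(f)\le2\rho a$. □

The second tool limits the influence of selection on recent mutations.

**Lemma 2**
Consider any mask crossover, a set $G\subseteq\mathbb B^l$ and an integer $\tau\ge1$. Let $\xi$ have independent bits, each equal to one with probability $q=(1-(1-2p)^\tau)/2$. Let $z$ be the member of $X_t$ or $Y_t$ with a given index. Then, for every initialization,

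$$P\{z\in G\}\le\alpha^{2^\tau}\max_xP\{x\oplus\xi\in G\}\qquad(t\ge\tau).$$

Under random initialization, $P\{z\in G\}\le\alpha^{2^\tau}|G|2^{-l}$ for $t<\tau$. Without crossover, the exponent $2^\tau$ may be replaced by $\tau$.

**Proof:**
Let $t\ge\tau$. Draw in advance the masks and mutation vectors of all offspring in generations $t-\tau+1,\dots,t$. Trace the ancestry of $z$ back to $X_{t-\tau}$, and record the index returned by each selection draw and each parent draw encountered. A draw that is met repeatedly is recorded once. Call this record the *pedigree*. It contains fewer than $2^\tau$ selection draws.

Let $e(\pi)$ be the total number of draws in a possible pedigree $\pi$. Then $\sum_\pi n^{-e(\pi)}=1$, because these are the probabilities of the pedigrees when all draws are uniform. Condition on $X_{t-\tau}$, the masks and the mutation vectors, and expose the draws in chronological order. This shows that $\pi$ occurs with conditional probability at most $\alpha^{2^\tau}n^{-e(\pi)}$. If $z_\pi$ is the string that $\pi$ would produce, it follows that

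$$P\{z\in G\}\le\alpha^{2^\tau}\max_\pi P\{z_\pi\in G\}.$$

Now fix $\pi$, $X_{t-\tau}$ and the masks. Each bit of $z_\pi$ is a fixed bit plus $\tau$ mutation bits modulo two, one from each generation. Different positions use different mutation bits. So $z_\pi$ is distributed as $x\oplus\xi$ for some fixed $x$.

For $t<\tau$, trace back to $Y_0$. Under random initialization every $z_\pi$ is then uniform. Without crossover only first parents need to be traced, which involves at most $\tau$ selection draws. □

## 4 Threshold Analysis of Genetic Algorithms

### 4.1 Limits for all objective functions

**Theorem 1**
Let $\theta\in(0,1/2)$. Consider a CGA with any mask crossover and with $\ln\alpha\le l^{o(1)}$, and let $|G|\le2^{h(\theta)l}$. In each of the following cases there is $c>0$ such that, for large $l$, each member of $X_t$ and $Y_t$ lies in $G$ with probability at most $e^{-cl}$:

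(a) $\liminf p\log_2l>\kappa^*(\theta)$, and either $t\ge\log_2l$ or the initialization is random;

(b) $p$ is arbitrary, the initialization is random, and $t\le(1-\varepsilon)\log_2l$ for a fixed $\varepsilon>0$.

**Proof:**
Take $\tau=\lfloor\log_2(l/\ln^2(\alpha l))\rfloor$ in Lemma 2. Then $\tau\le\log_2l$, $\tau\sim\log_2l$ and $\alpha^{2^\tau}=e^{o(l)}$. Since $h(\theta)<1$, this settles all $t<\tau$ under random initialization, and in particular (b).

In case (a) there are constants $\theta<\theta_1<\theta_2$ with $\theta_2\le q\le1/2$ for large $l$. The probability that $\xi$ has at most $\theta_1l$ ones is at most $e^{-2(\theta_2-\theta_1)^2l}$. Every particular vector with more ones has probability at most

$$q^{\theta_1l}(1-q)^{(1-\theta_1)l}\le2^{-h(\theta_1)l}.$$

Hence $P\{x\oplus\xi\in G\}\le e^{-2(\theta_2-\theta_1)^2l}+2^{-(h(\theta_1)-h(\theta))l}$ for every $x$. Lemma 2 gives the claim for $t\ge\tau$. □

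Let $G$ be the set of optimal strings. Above the threshold, Theorem 1 gives $\lim_{t\to\infty}P\{Z_t=f^*\}\le ne^{-cl}$. Under random initialization, the first $m$ evaluations contain an optimum with probability at most $me^{-cl}$. Note that it suffices for either $n$ or $\rho$ to be polynomial.

For comparison, the next statement records the much smaller limits for two special cases. They are versions of the known bounds [3, 4] and [11].

**Proposition 1**
Let the initialization be random, let $G$ be a ball of radius $\theta l$ with fixed $\theta\in(0,1/2)$, and put $\sigma=1-2\theta$.

(a) Without crossover, if $pl/\ln(2\alpha)\to\infty$, each evaluated string lies in $G$ with probability $e^{-\Omega(l)}$.

(b) With uniform crossover, $Y_0,\dots,Y_t$ meet $G$ with probability at most $(t+1)\,n\,e^{-\sigma^2p^2l/2}$.

**Proof:**
(a) Repeat the proof of Theorem 1 with $\tau=\lceil(\kappa^*(\theta)+1)/p\rceil$ and the factor $\alpha^\tau=e^{o(l)}$.

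(b) Define the *overlap* of a string as $l$ minus twice its distance from the centre of $G$. Members of $G$ have overlap at least $\sigma l$. Suppose both parents have overlap at most $\sigma l/2$. Given the parents and the decision whether to cross over, the offspring has independent bits and mean overlap at most $\sigma l/2-\sigma pl$. Its overlap therefore exceeds $\sigma l/2$ with probability at most $e^{-\sigma^2p^2l/2}$. The same bound holds for a uniform string. A union bound completes the proof. □

Thus, with polynomial resources, success requires $p=O(l^{-1}\log l)$ in the first case and $p=O(\sqrt{l^{-1}\log l})$ in the second. One-point crossover, in contrast, reaches the limit of Theorem 1.

**Theorem 2**
Fix $\theta\in(0,1/2)$, $p_c\in(0,1]$ and $\varepsilon>0$, and let $p\log_2l\to\kappa$ with $0<\kappa<\kappa^*(\theta)$. There is a constant $A$ such that, for all large $l$ and every $b^*\in\mathbb B^l$, there is a function $f:\mathbb B^l\to[1,l^A]$ with the following properties.

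(a) Every global optimum of $f$ lies within distance $\theta l$ of $b^*$.

(b) Run the CGA with one-point crossover, random initialization and any $n\ge l^A$. With probability at least $1-e^{-\sqrt n}$, at least $(1-1/l)n$ members of $X_t$ are globally optimal in every generation $t$ with

$$(1+\varepsilon)\log_2l\le t\le e^{\sqrt n}.$$

(c) In the corresponding infinite population model with uniform $\nu_0$, the global optima have $\mu_t$-mass at least $1-1/l$ for all $t\ge(1+\varepsilon)\log_2l$.

The proof occupies the rest of this section. The variation operators commute with translations of $\mathbb B^l$, so let $b^*$ be the all-ones string. Throughout, $l$ is sufficiently large.

The plan is as follows. Two rare *founder* types mate with each other and carry random bits. Some of their offspring happen to contain a short segment of ones, and these form the leaves of a tree. Each inner node of the tree is a type produced by crossing the two types below it at the right place. The root is optimal, and its bits have been exposed to mutation for only about $\log_2l$ generations.

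The objective function must recognise, from an offspring alone, that the right parents were cut at the right place. *Names* and *markers* serve this purpose. It must also prevent the types of the tree from reproducing themselves, because their bits would then keep ageing. This is done by *gauges*, which use mutation to measure age.

### 4.2 The objective function

**Constants.** Put $\sigma=1-2\theta$, so that $e^{-2\kappa}>\sigma$. Fix an integer $r\ge3$ so large that $\gamma=r/\log_2(2^r-2)$ satisfies $\gamma\le1+\varepsilon$ and $\sigma_2:=e^{-2\kappa\gamma}>\sigma$. Put

$$\sigma_1=\frac{\sigma+\sigma_2}2,\quad R=2r+1,\quad\Delta=8^{-R-1},\quad A_0=\frac{13000}{\kappa\Delta^2},\quad D=10A_0+40+\frac4{\sigma_1-\sigma}.$$

**The tree.** Let $\mathcal T_0$ be a single leaf. To obtain $\mathcal T_{i+1}$, take the complete ordered binary tree of height $r$ and replace each leaf, except the leftmost and the rightmost, by a copy of $\mathcal T_i$. Then $\mathcal T_i$ has height $ri$ and at least $(2^r-2)^i$ leaves. The number of leaves grows by a factor of at most $2^r$ per step. From any node, the path to its leftmost leaf has at most $R$ nodes, and so has the path to its rightmost leaf. This last property is the reason for the shape, since a gauge will only count to $R$.

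Use the largest of these trees whose number $N$ of leaves is at most $l/(D\log_2l)$. For a node $u$, let $|u|$ and $\mathrm{ht}(u)$ be the number of nodes and the height of its subtree. Then

$$\mathrm{ht}(\mathrm{root})+1\le\gamma\log_2l.\tag{1}$$

**Sizes.** Put

$$k=\lceil\ln l\rceil,\quad Q=\lceil1/p\rceil,\quad d=\lfloor(l-\sqrt l)/N\rfloor-2k,\quad K=120d/\Delta^2,$$

$$\Lambda=2^d,\quad\eta=\Lambda^{-20},\quad L=10K+2KQ,\quad\delta=3L/l,\quad B=e^{6\delta N}.$$

Then $(D-2)\log_2l\le d\le2^rD\log_2l$ and $(1-2/D)l\le Nd\le l$. Consequently $24k\le d$, $p^k\le\eta$ and $1/l\le\delta=o(p)$, and $(1-p)^K$ is bounded away from zero. Moreover, $L\le3KQ$ and $Q\le2\kappa^{-1}\ln l$ give $6\delta N\le6480Q/\Delta^2\le A_0\ln l$. By the choice of $D$,

$$Bl^3\le\Lambda^{1/10}.\tag{2}$$

**Layout.** A string is divided into consecutive fields:

$$\underbrace{E_1\,G_1\,G_2}_{\text{left flank}}\ \ \underbrace{M_1\ J_0\,P_1\,J_1\cdots P_N\,J_N\ M_2\ C\ (\text{idle bits})}_{\text{core}}\ \ \underbrace{G_3\,G_4\,E_2}_{\text{right flank}}$$

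| Field | Role | Length |
|---|---|---|
| $P_j$ | payload | $d$ |
| $J_j$ | marker | $2k$ |
| $M_1,M_2$ | names | $10k$ each |
| $G_1,\dots,G_4$ | gauges | $K$ groups of $Q$ bits each |
| $E_1,E_2$ | seals | $10K$ each |
| $C$ | coins | $3K$ groups of $kQ$ bits |

Each flank has length $L$. The fields $P_1,J_1,\dots,P_N,J_N$ take at most $l-\sqrt l$ bits and the other named fields take $O(\log^3l)$ bits, so the layout fits.

Choose words $a_0,\dots,a_N\in\mathbb B^{10k}$ at mutual distance at least $k$. A greedy choice works, because a ball of radius $k$ contains at most $2^{5k}$ words.

The *sign* of a group of bits is $+1$ if it contains an even number of ones and $-1$ otherwise. Put $\lambda=(1-2p)^Q$. Since $\lambda\to e^{-2}$, one has $\lambda\in[1/8,1/7]$. Mutation preserves each sign of a gauge independently with probability $(1+\lambda)/2$.

The *reading* of a gauge is the average of its $K$ signs. The gauge is at *stage* $0$ if its reading is $1$. It is at stage $s\in\{1,\dots,R\}$ if its reading is within $\Delta$ of $\lambda^s$. The numbers $\lambda^0,\dots,\lambda^{R+1}$ are at least $6\Delta$ apart, so the stages are disjoint. Put $g_0=((1+\lambda)/2)^K$, and $g_s=1$ for $s\ge1$.

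**Lemma 3**
The probability that a gauge is at stage $s$ after mutation is always at most $g_s$. It is at least $(1-\eta)g_s$ if the gauge was at stage $\max\{s-1,0\}$. It is at most $\eta g_s$ if the gauge was at any other stage.

**Proof:**
If the gauge was at stage $s'$, its new reading has a mean within $\lambda\Delta\le\Delta/2$ of $\lambda^{s'+1}$. It deviates from this mean by $\Delta/2$ or more with probability at most $2e^{-K\Delta^2/8}=2e^{-15d}\le\eta$. This proves the claims for $s\ge1$.

A gauge with $j$ negative signs reaches stage $0$ with probability $g_0\big(\frac{1-\lambda}{1+\lambda}\big)^j\le g_0(7/9)^j$. At stage $0$ one has $j=0$. At every other stage $j\ge K/4$, and $(7/9)^{K/4}\le\eta$. □

**Types.** The types are the nodes of the tree and two founders $o_1,o_2$. There are at most $l$ types. Founders and leaves are called *primary*. Each type $u$ has a pair of *parent types* $(u',u'')$. For a primary type this pair is $(o_1,o_2)$. For an inner node it consists of the roots of its left and right subtrees.

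Each type also has a left and a right stage. These are $(0,1)$ for $o_1$ and $(1,0)$ for $o_2$. For a node, they are the numbers of nodes on the paths to its leftmost and its rightmost leaf.

The flanks of a string *fit* $u$ if

- $G_1$ and $G_2$ are at the left stage of $u$, and $G_3$ and $G_4$ are at its right stage;
- $E_1$ consists of ones, this being waived for $u=o_2$;
- $E_2$ consists of ones, this being waived for $u=o_1$.

The core of a founder is unrestricted. For a node $u$ whose leaves are numbered $i+1,\dots,j$ from the left, the core must match the schema

$$M_1=a_i,\qquad M_2=a_j,\qquad J_i=0^{2k},\qquad J_j=1^{2k},$$

together with one more condition. For a leaf it is $P_j=1^d$. For an inner node it is $J_m=1^k0^k$, where $m$ is the last leaf of $u'$. Let $\beta_u(x)$ be the average of $2x_e-1$ over the positions $e$ in $P_{i+1},\dots,P_j$.

Let $\tilde A_u$ be the set of strings that meet the flank and core conditions of $u$. These sets are disjoint. Put $A_u=\tilde A_u$ for every type except the root, and

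$$A_{\rm root}=\{x\in\tilde A_{\rm root}:\ \beta_{\rm root}(x)\ge\sigma_1\text{ and all }3K\text{ signs in }C\text{ are }+1\}.$$

A string in $A_u$ has type $u$. All other strings are *untyped*. After mutation, each sign in $C$ has mean $\pm\lambda^k$, and $\lambda^k\le1/l$. So the condition on $C$ holds with probability between $2^{-3K-1}$ and $2^{-3K+1}$, whatever the string was before mutation.

**Fitness.** The intended relative frequency $m_u$ is $1$ for a founder, $\Lambda^3$ for the root, and $\Lambda^2$ for every other node. If $u$ has stages $(s,s')$ and requires $b\in\{1,2\}$ seals, put

$$\Gamma_u=g_s^2\,g_{s'}^2\,(1-p)^{10Kb}.$$

Put $\omega_u=p_c$ for a founder and $\omega_u=p_c2^{-d-24k}$ for a leaf. For an inner node put

$$\omega_u=\frac{p_c}{l-1}\sum_{|e|<k}p^{|e|}(1-p)^{26k-|e|}\in[l^{-2},1].$$

Finally, with $w_u=m_u/(m_{u'}m_{u''}\Gamma_u\omega_u)$, define

$$f(x)=\begin{cases}2^{3K}w_{\rm root}&x\in A_{\rm root},\\ w_u&x\in A_u,\ u\ne{\rm root},\\ 2^{-20K}&x\text{ untyped}.\end{cases}$$

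Founders have $1\le w_u\le4^Kl$, and nodes have $\Lambda^{-2}\le w_u\le\Lambda^5$. Since $2^K\ge\Lambda^{120}$, the set of global optima is exactly $A_{\rm root}$. This is the only purpose of the coins. Also $\rho\le2^{24K}=l^{O(1)}$. Multiplication by a constant does not affect the CGA and brings $f$ into the range $[1,l^{O(1)}]$.

Every $x\in A_{\rm root}$ has overlap at least $\sigma_1Nd-(l-Nd)\ge(\sigma_1-4/D)l\ge\sigma l$ with $b^*$. This proves Theorem 2(a).

### 4.3 The dynamics

The first step is to show that a type is rarely produced by the wrong parents.

**Lemma 4**
Let $z$ be the offspring of given parents $x,y$ and a given cut $c$.

(a) The flanks of $z$ fit $u$ with probability at most $\Gamma_u$.

(b) Let $u$ be primary and let $x,y$ be typed. The probability in (a) is at least $(1-4\eta)\Gamma_u$ if their types are $(o_1,o_2)$ and $L\le c\le l-L$. It is at most $\eta\Gamma_u$ if their types are not $(o_1,o_2)$ or if $c=l$.

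(c) Let $u$ be an inner node with middle marker $J_m$, and let the types of $x,y$ be nodes. Call the mating *regular* if these types are $(u',u'')$ and the cut lies between two bits of $J_m$. For a regular mating with the cut at distance $e$ from the middle of $J_m$,

$$1-4\eta\le\frac{P\{z\in\tilde A_u\}}{\Gamma_u\,p^e(1-p)^{26k-e}}\le1 .$$

For any other mating, $P\{z\in\tilde A_u\}\le\eta\Gamma_u$.

**Proof:**
Different fields mutate independently. Hence (a) follows from Lemma 3 and $p\le1/2$. Suppose the left flank comes from type $u'$ and the right flank from type $u''$. Then the required seals are present before mutation, and Lemma 3 shows that the flanks fit with probability at least $(1-4\eta)\Gamma_u$. This gives the first claim of (b).

For a primary type, Lemma 3 yields a factor $\eta$ as soon as one gauge is inherited whole at a stage other than $0$. If $G_1$ comes wholly from $x$ and $G_4$ wholly from $y$, this happens unless the types are $(o_1,o_2)$. For every other cut, including $c=l$, one parent supplies both $G_2$ and $G_3$. No type has both stages equal to $0$, so the factor $\eta$ appears again. This proves (b).

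In a regular mating, $J_m$ is $1^{2k}$ in $x$ and $0^{2k}$ in $y$. The names and the outer markers are inherited correctly. So exactly $e$ specified bits among the $26k$ bits of the schema must flip, which gives the displayed bounds.

For the remaining matings, note that a node is determined by its name in $M_1$ together with its left stage. It is also determined by its name in $M_2$ together with its right stage. Suppose that $M_2$ and the right flank come from $y$, and that $y$ is not of type $u''$. Then either a gauge is at a wrong stage, or at least $k$ specified bits of $M_2$ must flip. Either case costs a factor $\eta$, since $p^k\le\eta$. The same holds on the left for $x$ and $u'$. This covers all cuts inside $J_m$.

If the cut lies to the left of $J_m$, it remains to consider $y$ of type $u''$. Then $J_m=0^{2k}$ is inherited, and $k$ specified bits must flip. Cuts to the right of $J_m$, including $c=l$, are symmetric. □

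The cores of the founders have to stay random. A cut inside a gauge may favour some founders over others, so correlations between core and flanks must be controlled too. For a set $I$ of core positions put $\chi_I(x)=\prod_{i\in I}(2x_i-1)$. Let $\mathcal G_0=\{1\}$. Let $\mathcal G_{j+1}$ consist of the functions

$$x\mapsto\Gamma_o^{-1}\,\mathrm E[\,1_{A_o}(z)\,\psi(z)\,].$$

Here $\psi\in\mathcal G_j$, $o$ is a founder type, and $z$ is the offspring of $(x,y)$ or of $(y,x)$ for a fixed string $y$ and a fixed cut. By induction and Lemma 4(a), these functions depend only on the flanks and have values in $[0,1]$. Also $|\mathcal G_j|\le(4l2^l)^j$. Put

$$\epsilon_j=(1-p)^{l-j}+\Lambda^{-5}\qquad(0\le j\le l).$$

**Definition 1**
For a distribution $\mu$ put $\zeta=\sqrt{\mu(A_{o_1})\mu(A_{o_2})}$ and $v_u=\mu(A_u)/(m_u\zeta)$. The distribution is *$t$-good* if the following conditions hold.

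(i) The untyped strings have mass at most $\eta$, each founder type has mass at most $2\zeta$, and $\zeta\ge1/(8B\Lambda^3)$.

(ii) $|\mu(\chi_I\psi\mid A_o)|\le\epsilon_j$ for both founders $o$, all $I\ne\emptyset$, all $j\le l$ and all $\psi\in\mathcal G_j$.

(iii) $v_u\le e^{3\delta|u|}$ for every node $u\ne\rm root$.

(iv) For every node $u\ne\rm root$ with $\mathrm{ht}(u)<t$,

$$v_u\ge e^{-3\delta|u|}\quad\text{and}\quad\mu(\beta_u\mid A_u)\ge(1-2p)^{\mathrm{ht}(u)}-\mathrm{ht}(u)/l .\qquad\square$$

Let $\Phi$ consist of the constant $1$, the indicator of the untyped strings, the functions $1_{A_u}$ and $1_{A_u}\beta_u$, and the functions $1_{A_o}\chi_I\psi$ from (ii). Then $4|\Phi|\le e^{l^3}$. Say that $\mu'$ *follows* $\nu$ if

$$|\mu'(\varphi)-\nu^f(\varphi)|\le\eta/2\quad\text{for all }\varphi\in\Phi .$$

Recall that $f$ is constant on $A_u$. So if $\mu'$ follows $\nu$, the conditional means in (ii) and (iv) under $\mu'$ and under $\nu$ differ by at most

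$$\eta/\mu'(A_u).\tag{3}$$

**Lemma 5**
A distribution that follows the uniform distribution is $0$-good.

**Proof:**
Let $\nu$ be uniform. A founder type constrains one seal and $4K$ signs, and its stages are nonempty. So the two founder types make equal contributions to $\nu(f)$, each at least $2^{-14K}$. A node requires two seals and contributes at most $\Lambda^52^{-20K}$. This includes the root, whose factor $2^{3K}$ is cancelled by the coins. The untyped strings contribute at most $2^{-20K}$.

Thus $\nu^f$ gives total mass at most $\eta/2$ to strings that are not founders. This yields (i) and (iii). Under $\nu(\cdot\mid A_o)$ the core is uniform and independent of the flanks, so (3) yields (ii). Condition (iv) is empty. □

**Lemma 6**
Let $\mu$ be $t$-good, let $\nu$ be its offspring law, and let $\mu'$ follow $\nu$. Then $\mu'$ is $(t+1)$-good. If $t\ge\mathrm{ht}(\mathrm{root})$, then $\mu'(A_{\rm root})\ge1-1/l$.

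**Proof:**
By (i) and (2), $\zeta^{-2}\le\Lambda^7$. For every type put

$$F_u=\frac{\nu(f1_{A_u})}{m_u\zeta^2},\qquad\tilde F_u=\frac{\nu(\tilde A_u)}{m_{u'}m_{u''}\zeta^2\Gamma_u\omega_u}.$$

By the definition of $f$, $F_u=\tilde F_u$ for $u\ne\rm root$. By the bound on the coins, $F_{\rm root}\le2\tilde F_{\rm root}$.

*Step 1: primary types.* Call a mating *proper* if its parents have types $(o_1,o_2)$ and $c<l$. Proper matings have probability $p_c\zeta^2$. By Lemma 4(a,b) and (i), all other matings together contribute at most $3\eta\Gamma_u$ to $\nu(A_u)$. Their contribution to $F_u$ is therefore at most $\Lambda^{-10}$.

Let $u$ be a leaf. Its schema fixes $d_1=d+24k\le2d$ positions. The indicator of the schema is $2^{-d_1}\sum_I\pm\chi_I$, summed over the subsets of these positions, with a plus sign for $I=\emptyset$. For a fixed cut,

$$\mathrm E[\chi_I(z)\mid x,y]=(1-2p)^{|I|}\chi_{I'}(x)\chi_{I''}(y),\tag{4}$$

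where $I'$ and $I''$ are the parts of $I$ on the two sides of the cut. Let $I\ne\emptyset$. By (ii), the average of (4) over parents of types $(o_1,o_2)$ has modulus at most $\epsilon_0\le2\Lambda^{-5}$. Hence, for each cut, the core matches the schema with average probability within a factor $1\pm2\Lambda^{-3}$ of $2^{-d_1}$. For a founder type the core always matches.

Given the parents and the cut, flanks and core mutate independently. The flanks fit with probability at most $\Gamma_u$. In a proper mating they fit with probability at least $(1-4\eta)\Gamma_u$ for all cuts with $L\le c\le l-L$. These form a fraction at least $1-2L/l$ of the cuts $c<l$. Together these estimates give

$$|F_u-1|\le\delta\qquad(u\text{ primary}).\tag{5}$$

*Step 2: randomness of the founders.* Let $o$ be a founder type, $I\ne\emptyset$, $j<l$ and $\psi\in\mathcal G_j$. Given $x,y,c$, the mean of $\Gamma_o^{-1}1_{A_o}\chi_I\psi$ at the offspring is the product of (4) and $\Gamma_o^{-1}\mathrm E[1_{A_o}(z)\psi(z)]$. As a function of either parent, with the other held fixed, this second factor belongs to $\mathcal G_{j+1}$.

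At least one of $I',I''$ is nonempty. In a proper mating, average first over the corresponding parent and apply (ii). Adding the other matings gives

$$\Gamma_o^{-1}|\nu(1_{A_o}\chi_I\psi)|\le p_c\zeta^2(1-2p)\epsilon_{j+1}+3\eta .$$

By (5), $\Gamma_o^{-1}\nu(A_o)\ge(1-\delta)p_c\zeta^2$. Since $\delta=o(p)$,

$$|\nu(\chi_I\psi\mid A_o)|\le(1-p)\epsilon_{j+1}+\Lambda^{-10}=\epsilon_j-p\Lambda^{-5}+\Lambda^{-10}.\tag{6}$$

*Step 3: inner nodes.* Let $u$ be an inner node. By Lemma 4(c) and the definition of $\omega_u$, regular matings contribute between $(1-4\eta)v_{u'}v_{u''}$ and $v_{u'}v_{u''}$ to $\tilde F_u$. Matings with a founder or an untyped parent have probability at most $10\zeta$. By Lemma 4(a,c) and (2), all matings that are not regular therefore contribute at most

$$\frac{(10\zeta+\eta)\,l^2}{\Lambda^4\zeta^2}\le\frac{88Bl^2}{\Lambda}\le\Lambda^{-9/10}.$$

Since $v_{u'}v_{u''}\le B$ by (iii), it follows that

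$$|\tilde F_u-v_{u'}v_{u''}|\le\Lambda^{-1/2}.\tag{7}$$

Now suppose $\mathrm{ht}(u)\le t$. Then (iv) applies to $u'$ and $u''$, and $v_{u'}v_{u''}\ge1/B$. So regular matings account for all but a fraction $\Lambda^{-1/2}$ of $\nu(\tilde A_u)$.

In a regular mating, the payload segments of $u'$ come from $x$ and those of $u''$ come from $y$. Membership in $\tilde A_u$ does not depend on payload bits. By Lemma 4(c), conditioning on it changes the law of the parents only by a factor $1+O(\eta)$. Since $\beta_u$ is a weighted average of $\beta_{u'}$ and $\beta_{u''}$, and mutation multiplies its mean by $1-2p$,

$$\nu(\beta_u\mid\tilde A_u)\ge(1-2p)^{\mathrm{ht}(u)}-\frac{\mathrm{ht}(u)-1}l-3\Lambda^{-1/2}.\tag{8}$$

*Step 4: selection.* By (5) and (7), $F_{\rm root}\le3B$, and $F_u\le2B$ for every other type. So $W=\nu(f)/\zeta^2$ satisfies $1\le W\le4B\Lambda^3$. Since $\nu^f(A_u)=m_uF_u/W$, one can write

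$$\mu'(A_u)=m_uF'_u/W\qquad\text{with}\qquad|F'_u-F_u|\le\Lambda^{-16}.$$

The quantities of Definition 1 for $\mu'$ are therefore

$$\zeta'=\frac{\sqrt{F'_{o_1}F'_{o_2}}}{W},\qquad v'_u=\frac{F'_u}{\sqrt{F'_{o_1}F'_{o_2}}}.$$

The mean fitness has cancelled from $v'_u$. For this reason the root may fill the population without disturbing the balance among the other types.

The untyped strings have $\nu^f$-mass at most $2^{-20K}\Lambda^7\le\eta/2$. Together with (5), this gives (i) for $\mu'$. Both founder types have $\mu'$-mass at least $\Lambda^{-4}$, so (3) and (6) give (ii) for $j<l$. For $j=l$ it is trivial.

For a leaf, (5) gives $e^{-3\delta}\le v'_u\le e^{3\delta}$, and $\beta_u=1$ on $A_u$. For an inner node other than the root, (5) and (7) show that $v'_u$ is within a factor $e^{\pm2\delta}$ of $F'_u$, and that $|F'_u-v_{u'}v_{u''}|\le2\Lambda^{-1/2}$. Now $|u|=|u'|+|u''|+1$, and $2B\Lambda^{-1/2}\le\delta/2$ by (2). This gives (iii), and it gives the first part of (iv) when $\mathrm{ht}(u)\le t$. In that case $\mu'(A_u)\ge\Lambda^{-4}$, so (3) and (8) give the second part. Hence $\mu'$ is $(t+1)$-good.

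*Step 5: the root.* Let $t\ge\mathrm{ht}(\mathrm{root})$. By (1) and (8), $\nu(\beta_{\rm root}\mid\tilde A_{\rm root})\ge\sigma_2-o(1)$. Since $\beta_{\rm root}\le1$, the event $\beta_{\rm root}\ge\sigma_1$ has conditional probability at least $c_0=(\sigma_2-\sigma_1)/2$. Given the parents, the cut and all mutations outside $C$, the coin condition has probability at least $2^{-3K-1}$. Therefore

$$F_{\rm root}\ge\frac{c_0}2\tilde F_{\rm root}\ge\frac{c_0}{3B}.$$

The $\nu^f$-mass outside $A_{\rm root}$ is thus at most

$$\frac{2Bl\Lambda^2+1}{\Lambda^3F_{\rm root}}=O(B^2l/\Lambda)=o(1/l).$$

Passing to $\mu'$ adds at most $\eta/2$. □

**Proof of Theorem 2:**
Part (a) and the bound on the range of $f$ were shown in Section 4.2. In the infinite population model, $\mu_t$ follows $\nu_t$ for every $t$. Lemmas 5 and 6 give $\mu_t(A_{\rm root})\ge1-1/l$ for all $t\ge\mathrm{ht}(\mathrm{root})+1$. With (1) this proves (c).

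For finite $n$, apply Lemma 1 conditionally on the past, with $a=\eta/(6\rho)\ge l^{-O(1)}$. If $A$ is large enough and $n\ge l^A$, then in each generation $\mu_t$ fails to follow $\nu_t$ with probability at most $e^{l^3-na^2/2}\le e^{-3\sqrt n}$. With probability at least $1-e^{-\sqrt n}$ there is no failure up to generation $e^{\sqrt n}$. The same induction then proves (b). □

Theorems 1(a) and 2 identify the threshold as $p\sim\kappa^*(\theta)/\log_2l$. By Theorem 1(b), the number of generations in Theorem 2 is also optimal up to a factor arbitrarily close to one.

## 5 Discussion with respect to building blocks and the schema theorem

The schema theorem [1] bounds the expected growth of a schema from below by counting the instances that survive crossover and mutation. For a schema that fixes $j$ positions, the growth factor it guarantees is at most $\alpha(1-p)^j$. In the setting of Theorem 2 this is below one as soon as $j$ exceeds a multiple of $\log^2l$. Likewise, the parameter $(f^*/\bar f)(1-p_c)(1-p)^l$ of [6], where $\bar f$ is the mean fitness, is at most $e^{-\Omega(l/\log l)}$. Criteria based on survival thus place the algorithm deep in the disordered regime. Yet almost every individual is optimal.

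The explanation lies in the terms that the schema theorem discards. No node of the tree is one of its own parent types. Each is produced afresh in every generation from two smaller blocks, and this includes the optimal type. The population holds the optimum by continually rebuilding it. The construction is therefore a rigorous instance of the building block hypothesis, in which the creation of blocks does the work. It relies on crossover transmitting long segments in one piece. By Proposition 1(b), no objective function lets uniform crossover do the same with polynomially many evaluations.

The constant also has a simple meaning. Over $\tau$ generations, selection acts on fewer than $2^\tau$ ancestors of an individual, and it can contribute $O(\log l)$ bits of information at each of them. Influencing a constant fraction of the string therefore takes about $\log_2l$ generations, and the mutations of this period cannot be corrected. For $p=\kappa/\log_2l$ they form a binary symmetric channel with error probability $q=(1-e^{-2\kappa})/2$.

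Measure the information in a set $G$ by $l-\log_2|G|$. Theorem 1 applies to sets of any shape. So, for polynomial fitness ratios, the largest information of a set on which the CGA can concentrate is

$$\big(1-h(q)+o(1)\big)\,l .$$

This is the Shannon capacity of $l$ uses of that channel.

## 6 Conclusions

For polynomially bounded fitness ratios and random initialization, the largest mutation probability at which a CGA can efficiently find and hold optima within distance $\theta l$ of a target is $(\kappa^*(\theta)+o(1))/\log_2l$. One-point crossover attains this value on a suitable static objective function, and no two-parent mask crossover exceeds it. The classical orders $1/l$ and $1/\sqrt l$ are thus limits of particular operators, and the CGA as such can go far beyond them.

Theorem 2 concerns an exponentially long period after a random start. For a finite population this period cannot be infinite, by [2]. The theorem makes no claim about the limit distribution of the Markov chain, whose behaviour below the threshold is left open. The construction also uses strong selection. If the fitness ratio is bounded by a constant, Theorem 1 remains valid, but the true threshold may be smaller.
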